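# A SHORT PROOF OF THE WIDTH-INDEPENDENT BOUND FOR MIXED FRACTIONAL PACKING AND COVERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen showed that a system of $M$ nonnegative convex packing constraints and $M$ nonnegative concave covering constraints over a convex compact set can be solved to relative accuracy $\epsilon$, or proved infeasible, with $O(M\epsilon^{-2}\ln(M\epsilon^{-1}))$ calls to an approximate block solver. We give a short, self-contained proof with the same solver. Each active constraint is priced at the reciprocal of its slack, and one elementary inequality shows that the product of the slacks grows geometrically. This yields the better bound of $O(M\epsilon^{-2}\ln(2/\epsilon))$ calls, with a coordination overhead of $O(M)$ arithmetic operations per call. A variant with squared prices and a slightly longer analysis needs only $O(M\epsilon^{-2})$ calls.

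**Keywords:** Packing and covering, Lagrangian decomposition, approximation algorithms.

## 1 Introduction

Let $B$ be a nonempty convex compact set, and let $f,g:B\to\mathbb{R}_+^M$ be continuous, with convex components $f_m$ and concave components $g_m$. Write $e$ for the all-ones vector, and call $y\in B$ *feasible* if $f(y)\le e$ and $g(y)\ge e$. For $\epsilon\in(0,1)$, the mixed fractional packing and covering problem $(MPC_\epsilon)$ asks either for a point

$$x\in B\quad\text{with}\quad f(x)\le(1+\epsilon)e,\qquad g(x)\ge(1-\epsilon)e,$$

or for a proof that no feasible point exists. As in [10], general right-hand sides are taken to be normalized to $e$.

The set $B$ is accessed through the block solver of [10]. For price vectors $p,q\in\mathbb{R}_+^M$, let $\Lambda(p,q)=\min\{p^Tf(y): y\in B,\ q^Tg(y)\ge e^Tq\}$. The solver with tolerance $t$ is

$$ABS(p,q,t):\quad\text{find }\hat x\in B\text{ with }\ p^Tf(\hat x)\le(1+t)\Lambda(p,q),\quad q^Tg(\hat x)\ge\frac{e^Tq}{1+t}.$$

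It may report failure if the minimum is over the empty set. The task is unchanged when $p$ and $q$ are multiplied by the same positive number, so we omit the normalization $e^Tp+e^Tq=1$.

For pure packing, iteration bounds that do not depend on the width (the largest value of a constraint function on $B$) were obtained by Grigoriadis and Khachiyan [8] with a logarithmic potential, and by Garg and Könemann [7] with exponential weights in the linear case. Grigoriadis et al. [9] treated pure covering. Young [13] solved the linear mixed problem over the nonnegative orthant and asked for a width-independent method for a polytope given by an oracle.

Jansen [10] answered this question. His main theorem solves $(MPC_\epsilon)$ in $O(M\epsilon^{-2}\ln(M\epsilon^{-1}))$ iterations, each with one call to $ABS(p,q,\Theta(\epsilon))$ and an overhead of $O(M\ln(M\epsilon^{-1}))$ operations. The proof uses an implicitly defined potential, scaling phases, three stopping rules and four step lengths. Diedrich and Jansen [5] simplified this approach and reached $O(M(\ln M+\epsilon^{-2}\ln\epsilon^{-1}))$ iterations with a related solver. Khandekar's thesis [11] gives $O(M\epsilon^{-2}\ln M)$ iterations by exponential weights. (We have not rechecked the last two bounds against the originals, and nothing below depends on them.) Recent work concerns other settings: Kolmogorov [12] proves width-dependent bounds for mixed problems with many blocks, and Diakonikolas and Kornowski [4] study pure packing and covering LPs accessed through matrix-vector products.

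**New Results:** We prove Jansen's theorem in the following stronger form. The coordination overhead counts exact arithmetic operations. As usual, it excludes the evaluation of $f,g$ and the update of the vector $x$, which occur once per iteration.

**THEOREM 1** *For every $\epsilon\in(0,1)$, the algorithm of Section 3 solves $(MPC_\epsilon)$ in $O(M\epsilon^{-2}\ln(2/\epsilon))$ iterations. Each iteration makes one call to $ABS(p,q,\epsilon/7)$ and has a coordination overhead of $O(M)$ operations.*

The proof occupies Sections 2–4 and uses no outside result. Section 5, which is not needed for Theorem 1, removes the logarithm.

**THEOREM 2** *With other prices and step lengths, the algorithm solves $(MPC_\epsilon)$ in $O(M\epsilon^{-2})$ iterations, with the same solver and overhead.*

**Main Ideas:** We collect block solutions until their weights add up to 1. Every constraint starts with a slack of $t=\epsilon/7$, and a step changes each slack by at most a fraction $t$ of itself. The slacks therefore stay positive, which makes the output approximately feasible. When the prices are the reciprocals of the slacks, the solver guarantees that the relative gains of the slacks outweigh their relative losses. Their product then grows by a factor of at least $1+t^2$ in each step but the last. It starts at $t^{2M}$ and never exceeds $(1+t)^{2M}$, and this bounds the number of steps.

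The simplest earlier route we know is the exponential-weights argument in the style of [7, 11, 13]. It has three parts: second-order estimates for a soft maximum and a soft minimum, a passage from these back to the constraints with parameters tuned to $\ln M$, and a separate charging argument that counts the iterations. Here approximate feasibility holds by construction, and the one estimate on the potential is itself the iteration count. The algorithm uses only rational operations and comparisons, and its parameters do not depend on $M$.

Several ingredients are borrowed. Logarithmic potentials and reciprocal prices appear in [8, 9, 10], where the slacks are measured from the root of an auxiliary equation. Incremental solutions with variable step lengths come from [7], and the elimination of satisfied covering constraints from [13] and [10]. A total weight running from 0 to 1 is used in [3], and limiting the relative change of the slacks goes back to Dikin [6]. What we add is the observation that explicitly maintained slacks reduce the analysis to a single product inequality.

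## 2 Potential function and price vectors

Throughout, $t=\epsilon/7$ and $c=1-3t$.

### 2.1 Potential function

We keep a *slack* $r_m$ for each packing constraint and a slack $s_m$ for each covering constraint. All $2M$ slacks start at $t$. The set of *active* covering constraints is $A=\{m:s_m<1\}$. When a block solution $\hat x$ is added with weight $\tau$, we set

$$r_m:=r_m+\tau\,(1-c\,f_m(\hat x))\quad(1\le m\le M),\qquad s_m:=s_m+\tau\,(g_m(\hat x)-c)\quad(m\in A).\tag{1}$$

Thus a covering slack never changes once it is at least 1. The potential function is

$$\Phi=\prod_{m=1}^M r_m s_m .$$

### 2.2 Price vectors

For positive slacks, define

$$p_m=\frac1{r_m},\qquad q_m=\begin{cases}1/s_m& m\in A,\\ 0& m\notin A.\end{cases}\tag{2}$$

We need only one property of the solver.

**LEMMA 3** *If a feasible point exists, then for any price vectors $p,q$ the solver $ABS(p,q,t)$ returns a point $\hat x\in B$ with*

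$$p^Tf(\hat x)+e^Tq\ \le\ (1+t)\,\bigl(e^Tp+q^Tg(\hat x)\bigr).\tag{3}$$

*Proof.* A feasible point $y$ satisfies $p^Tf(y)\le e^Tp$ and $q^Tg(y)\ge e^Tq$, so $\Lambda(p,q)\le e^Tp$. Hence $p^Tf(\hat x)\le(1+t)e^Tp$ and $e^Tq\le(1+t)q^Tg(\hat x)$. Add these two inequalities. ∎

If the solver fails or (3) is violated, the same argument shows that no $y\in B$ has both $p^Tf(y)\le e^Tp$ and $q^Tg(y)\ge e^Tq$. The pair $(p,q)$ then certifies infeasibility.

## 3 The approximation algorithm

The variable $\sigma$ is the weight collected so far.

> **(1)** $x:=0$; $\sigma:=0$; $r_m:=s_m:=t$ for all $m$;
>
> **(2) while** $\sigma<1$ **do**
>
> > **(2.1)** $A:=\{m:s_m<1\}$; compute $p,q$ by equation (2);
> >
> > **(2.2)** $\hat x:=ABS(p,q,t)$; if the solver fails or inequality (3) is violated, **return** "infeasible" and $(p,q)$;
> >
> > **(2.3)** $\displaystyle\tau:=\min\Bigl\{1-\sigma,\ \frac{t}{e^Tp+q^Tg(\hat x)}\Bigr\}$;
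> >
> > **(2.4)** $x:=x+\tau\hat x$; $\sigma:=\sigma+\tau$; update the slacks by equation (1);
>
> **(3) return** $x$.

Call an iteration *full* if it reaches step (2.3) and $\tau$ equals the second term of the minimum. An iteration that is not full is the last one.

**LEMMA 4** *If the algorithm returns $x$ and all final slacks are positive, then $x$ solves $(MPC_\epsilon)$.*

*Proof.* Let $\hat x_k$ and $\tau_k$ be the block solution and step length of iteration $k$. Since $\sum_k\tau_k=1$, the point $x$ is a convex combination of the $\hat x_k$. Therefore $x\in B$, and

$$f_m(x)\le F_m:=\sum_k\tau_kf_m(\hat x_k),\qquad g_m(x)\ge G_m:=\sum_k\tau_kg_m(\hat x_k).$$

By (1), $0<r_m=t+1-cF_m$. As $t\le 1/7$, this gives $F_m<(1+t)/(1-3t)\le1+7t=1+\epsilon$.

If covering constraint $m$ was active in every iteration, then $0<s_m=t+G_m-c$. Otherwise $1\le s_m\le t+G_m$, because $g_m\ge0$. In both cases $G_m\ge1-4t\ge1-\epsilon$. ∎

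## 4 Analysis of the approximation algorithm

**LEMMA 5** *Suppose that the slacks are positive before step (2.4). Then this step multiplies each slack by a factor in $[1-t,1+t]$. In a full iteration it multiplies $\Phi$ by at least $1+t^2$.*

*Proof.* By (1) and (2), the slacks $r_m$ and $s_m$ are multiplied by

$$1+\tau p_m-c\tau p_mf_m(\hat x)\qquad\text{and}\qquad 1+\tau q_mg_m(\hat x)-c\tau q_m,$$

respectively. This also holds for $m\notin A$, where $q_m=0$. Write these $2M$ factors, term by term, as $1+\alpha_i-\beta_i$ with $\alpha_i,\beta_i\ge0$. By the choice of $\tau$,

$$\sum_i\alpha_i=\tau\bigl(e^Tp+q^Tg(\hat x)\bigr)\le t,$$

with equality in a full iteration. By (3),

$$\sum_i\beta_i=c\tau\bigl(p^Tf(\hat x)+e^Tq\bigr)\le(1-3t)(1+t)\,t\le t-2t^2.$$

So all $\alpha_i,\beta_i$ lie in $[0,t]$, which proves the first claim. In a full iteration,

$$\prod_i(1+\alpha_i-\beta_i)\ \ge\ \prod_i(1+\alpha_i)(1-\beta_i)\ \ge\ \Bigl(1+\sum_i\alpha_i\Bigr)\Bigl(1-\sum_i\beta_i\Bigr)\ \ge\ (1+t)(1-t+2t^2)\ \ge\ 1+t^2 .$$

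The second inequality is repeated use of $(1+a)(1+b)\ge1+a+b$ for numbers $a,b$ of the same sign. ∎

*Proof of Theorem 1.* By Lemma 5 and induction, all slacks stay positive. Hence the prices are well defined, the step lengths are positive, and by Lemmas 3 and 4 either answer of the algorithm is correct.

No slack exceeds $1+t$. Indeed, $r_m\le t+\sigma$, and $s_m$ changes only while it is below 1, by a factor of at most $1+t$. After $n$ full iterations we therefore have

$$t^{2M}(1+t^2)^n\le\Phi\le(1+t)^{2M}.$$

So the total number of iterations is at most

$$1+\frac{2M\ln(1+1/t)}{\ln(1+t^2)}=O\bigl(M\epsilon^{-2}\ln(2/\epsilon)\bigr).$$

The prices, the test (3), the step length and the new slacks take $O(M)$ operations per iteration. ∎

## 5 Removing the logarithmic factor

We now replace $\Phi$ by $\Psi=\sum_m(1/r_m+1/s_m)$. This is the scalar form of the barrier with which Batson, Spielman and Srivastava [2] removed a logarithm from the size of spectral sparsifiers. Its relation to multiplicative weights is explained in [1].

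Let $i$ range over the slacks updated in the current iteration, that is, all $r_m$ and the $s_m$ with $m\in A$. Then (1) reads $z_i'=z_i+\tau(v_i-u_i)$, where

$$(z_i,v_i,u_i)=(r_m,\ 1,\ cf_m(\hat x))\qquad\text{or}\qquad(z_i,v_i,u_i)=(s_m,\ g_m(\hat x),\ c).$$

We make two changes to the algorithm. In step (2.1) the prices (2) are squared. In step (2.3) we use

$$\tau:=\min\Bigl\{1-\sigma,\ \frac{t}{3\max_i\,(u_i+v_i)/z_i}\Bigr\}.$$

The maximum is positive because $v_i=1$ for packing slacks. Full iterations are defined as before.

*Proof of Theorem 2.* The new step length gives $|z_i'/z_i-1|\le t/3$. As in Section 4, all slacks stay in $(0,1+t]$ and the overhead is $O(M)$. Lemmas 3 and 4 do not depend on the formulas for the prices or the step length, so the answer is correct. It remains to count the full iterations. For iteration $k$, put

$$a_k=\tau\sum_i\frac{u_i+v_i}{z_i^2},\qquad b_k=\tau\sum_i(u_i+v_i).$$

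We first bound the sum of the $a_k$. Let $U=\sum_iu_i/z_i^2$ and $V=\sum_iv_i/z_i^2$. By (3), $U\le c(1+t)V\le(1-2t)V$, and so $V-U\ge2tV\ge t(U+V)$. Since $|z_i/z_i'-1|\le t/2$, the decrease of $\Psi$ in iteration $k$ is

$$\sum_i\Bigl(\frac1{z_i}-\frac1{z_i'}\Bigr)=\tau\sum_i\frac{v_i-u_i}{z_i^2}\cdot\frac{z_i}{z_i'}\ \ge\ \tau(V-U)-\frac t2\,\tau(U+V)\ \ge\ \frac t2\,a_k .$$

As $\Psi$ starts at $2M/t$ and stays positive, $\sum_ka_k\le4M/t^2$.

Next we bound the sum of the $b_k$. Fix a slack, and let $I$ and $E$ be the sums of $\tau v_i$ and $\tau u_i$ over its updates so far. Its value $t+I-E$ lies in $(0,1+t]$, so $|I-E|\le1$. Moreover, $I\le\sigma\le1$ for a packing slack and $E\le\sigma\le1$ for a covering slack. Hence $I+E\le3$, and summing over all slacks gives $\sum_kb_k\le6M$.

In a full iteration some index $i$ has $\tau(u_i+v_i)/z_i=t/3$. Keeping only this term in $a_k$ and in $b_k$ gives $\sqrt{a_kb_k}\ge t/3$. After $n$ full iterations, the Cauchy–Schwarz inequality yields

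$$\frac{nt}{3}\le\sum_{k\le n}\sqrt{a_kb_k}\le\sqrt{\frac{4M}{t^2}\cdot6M}<\frac{5M}{t}.$$

Thus there are at most $1+15M/t^2=O(M\epsilon^{-2})$ iterations. ∎

## 6 Concluding Remarks

Both proofs use the solver only through Lemma 3. They therefore apply to any oracle that delivers (3) on feasible instances. One example is the approximate feasibility oracle of [10], which returns $\hat x\in B$ with $p^Tf(\hat x)\le(1+t)e^Tp$ and $q^Tg(\hat x)\ge e^Tq/(1+t)$. Another is an oracle that minimizes $p^Tf-q^Tg$ over $B$, since on a feasible instance the minimum is at most $e^Tp-e^Tq$. For linear $f$ and $g$ this is one linear optimization over $B$, the oracle named in Young's question [13].

As in [10], the bounds count oracle calls and arithmetic operations. We have not analysed bit complexity.
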